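# Competitive Open-Loop Optimistic Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fixed-budget open-loop planning with $K$ actions, discount factor $\gamma$ and rewards in $[0,1]$. The planners OLOP and KL-OLOP share the same regret bound, although the second does much better in experiments. We compare both with the cheapest test that rules out a given suboptimal action, where the test may be designed for the instance at hand. If this test takes $N$ samples, what budget does the planner need to avoid the action? We show that the worst-case answer is $N^{\rho+o(1)}$, with $\rho=\max\{2,\,3-2\log(1/\gamma)/\log K\}$ for OLOP and $\rho=2$ for KL-OLOP. Doubling the look-ahead depth brings KL-OLOP to $\rho=1$, with only logarithmic overhead on every instance, whereas no choice of depth improves the exponent of OLOP. We also find the smallest logarithmic exploration threshold that preserves the known regret rate.

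## 1 Introduction

In online planning, an agent queries a simulator of a Markov Decision Process (MDP) at most $n$ times and then recommends one action for its current state. In the *open-loop* version, it evaluates sequences of actions and ignores the states they pass through. The problem is then a search in an infinite tree whose nodes carry noisy, discounted rewards.

Optimistic planning was developed for deterministic systems by Hren and Munos [8]. Bubeck and Munos [2] extended it to stochastic ones with OLOP, whose regret they bounded in terms of the branching factor of near-optimal sequences. Leurent and Maillard [13] noticed that the confidence bounds of OLOP can exceed the largest possible reward, which makes it explore whole subtrees uniformly. Their planner KL-OLOP uses the Kullback-Leibler bounds of [3] instead. It was about ten times more sample-efficient in their experiments, but their analysis gives the same rate as for OLOP, and the tuning they recommend has no guarantee. Among later planners, PlaTγPOOS [1] adapts to the ranges of the rewards and of the noise, and MDP-GapE [10] has gap-dependent bounds. None of these bounds is known to match the difficulty of each individual instance.

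The classical result of that kind is the optimal efficiency of A* in noiseless search [5]. With noise, the closest work is by Tirinzoni, Al-Marjani and Kaufmann [14,15]. In finite-horizon deterministic MDPs with Gaussian rewards, they show that elimination and optimism both match an instance-dependent lower bound, up to logarithms and powers of the horizon. In that model every reachable state-action pair must be sampled, at a cost set by its inverse squared gap. With bounded rewards in an infinite tree, most nodes need no sample at all, and gaps no longer determine the cost. These are the features that KL-OLOP was designed to exploit. We therefore ask: *how far can OLOP and KL-OLOP be from the true cost of an instance, and which of their ingredients is responsible?*

**Contributions.** Let $N$ be the number of samples needed to rule out a suboptimal action.

- We determine the exact power of $N$ that OLOP, a clipped OLOP and KL-OLOP require, for every logarithmic look-ahead depth (Table 1). The effect observed in [13] raises the cost of OLOP from quadratic to as much as nearly cubic. It does so exactly when $\gamma\sqrt K>1$.
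- We show that KL-OLOP with twice its published depth and a suitable threshold needs only $O(N\log N(\log\log N)^2)$ samples. An empirical-likelihood variant competes, up to logarithms, with tests that exploit the whole reward law.
- We find the smallest constant in the exploration threshold that preserves the rate of [2,13]. In particular, the tuning recommended in [13] attains this rate.

Section 2 defines the planners and the benchmark, and Section 3 states the results. Sections 4 and 5 prove the two main theorems. The other proofs are in the Supplementary Material.

**Notations.** The action set $A$ has $K\ge2$ elements, and $\gamma\in(0,1)$. A *node* is a nonempty finite sequence $b$ of actions, with depth $|b|$ and prefixes $b_{1:t}$. When $b$ is executed from the current state, its last reward has law $\nu_b$ on $[0,1]$ and mean $\mu_b$. We set

$$V(b)=\max_{c\in bA^\infty}\sum_{t\ge1}\gamma^t\mu_{c_{1:t}},\qquad V=\max_{a\in A}V(a),\qquad \tau_s=\frac{\gamma^{s+1}}{1-\gamma},\qquad \beta=\frac{\log(1/\gamma)}{\log K}.$$

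The recommended action is $a(n)$ and the simple regret is $r_n=V-V(a(n))$. Asymptotic notation treats $K$, $\gamma$ and the tuning constants as fixed, and $\widetilde O$ hides powers of $\log n$.

## 2 Planners and tests

### 2.1 General structure

Fix a depth parameter $\theta>0$ and a threshold $f>1$. A planner runs $M$ episodes of length

$$L=\lceil\theta\log M/\log(1/\gamma)\rceil,$$

where $M$ is the largest integer with $ML\le n$. We assume $M\ge3$. Let $T_b$ be the current number of visits to $b$, $T_b(M)$ its final value, and $\hat\mu_b$ the empirical mean. Let $d$ be the Bernoulli Kullback-Leibler divergence. The planners differ in their reward index $U_b^\mu$.

**Table 1.** The three planners and their competitive exponents (Theorem 2).

| Planner | Index $U_b^\mu$ | If $T_b=0$ | $\theta=1/2$ | $\theta=1$ |
|---|---|---|---|---|
| OLOP | $\hat\mu_b+\sqrt{f/(2T_b)}$ | $\infty$ | $\max\{2,3-2\beta\}$ | $\max\{2,3-2\beta\}$ |
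| Clipped OLOP | $\min\{1,\hat\mu_b+\sqrt{f/(2T_b)}\}$ | $1$ | $2$ | $2$ |
| KL-OLOP | $\max\{q\le1:T_b\,d(\hat\mu_b,q)\le f\}$ | $1$ | $2$ | $1$ |

Each episode plays a sequence $c\in A^L$ that maximises $B_c$, where

$$U_b=\sum_{t=1}^{|b|}\gamma^tU^\mu_{b_{1:t}}+\tau_{|b|},\qquad B_c=\min_{1\le s\le L}U_{c_{1:s}}.$$

The planner returns the most played first action, as in [2] and in the regret proof of [13]. All ties are broken arbitrarily.

Both published planners use $\theta=1/2$. OLOP uses $f=4\log M$, and KL-OLOP uses $f=2\log M+2\log\log M$. The variant KL-OLOP(1) recommended in [13] uses $f=\log M$.

### 2.2 The cost of ruling out an action

A *test* interacts with an unknown family of means $\lambda=(\lambda_b)$. At each step it chooses any node $b$ and receives an independent Bernoulli$(\lambda_b)$ sample, at unit cost. It may randomise, and it may stop at any time to accept or reject.

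**Definition 1 (Elimination cost).** Let $a\in A$ be suboptimal under $\mu$. A test *rules out* $a$ if:

- it accepts with probability at least $0.9$ when $\lambda=\mu$;
- it accepts with probability at most $0.1$ whenever $a$ is the unique optimal action under $\lambda$.

The *elimination cost* $N_a$ is the infimum, over such tests, of the expected number of samples under $\mu$.

The test may depend on $\mu$ and $a$. A planner that finds an optimal action with probability $0.9$ on every instance gives such a test: accept when its answer differs from $a$. So any such planner spends at least $N_a$ samples in expectation on the Bernoulli tree with means $\mu$.

Our upper bounds hold for every MDP with means $\mu$, including those with stochastic transitions. The benchmark always refers to the tree with independent rewards, so it does not cover tests that use observed states or correlations between rewards.

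**Definition 2 (Competitive exponent).** The competitive exponent of a planner is the infimum of the $\rho>0$ such that

$$\sup\ \mathbb P(a(n)=a)\longrightarrow0\qquad(n\to\infty),$$

where the supremum runs over all MDPs and suboptimal actions $a$ with $N_a^\rho\le n$.

## 3 Sample complexity

Throughout, let $\delta=33Lf\log(M)\,e^{-f}$.

**Theorem 1 (Instance optimality).** *Let $a$ be suboptimal, and suppose that $\gamma^{-L}\ge220N_a/(1-\gamma)$. With probability at least $1-\delta$, KL-OLOP satisfies*

$$T_a(M)\le2640\,f\,N_a\log(4L).$$

An action played fewer than $M/K$ times is never returned. With $\theta=1$ and $f=3\log\log M$, a budget of order $N_a\log N_a(\log\log N_a)^2$ is therefore enough to avoid $a$, with probability tending to one as $N_a\to\infty$.

**Theorem 2 (Competitive exponents).** *Let $\theta>0$ and $f=\Theta(\log M)$. The competitive exponent is exactly $\max\{1/\theta,\rho_0\}$, where*

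$$\rho_0=\begin{cases}\max\{2,\,3-2\beta\}&\text{for OLOP},\\ 2&\text{for clipped OLOP},\\ 1&\text{for KL-OLOP}.\end{cases}$$

*The lower bounds hold with probability one on instances with deterministic transitions and deterministic rewards in $\{0,1\}$.*

For $K=5$ and $\gamma=0.8$, the parameters of the driving task in [13], the exponent of OLOP is about $2.72$. At the published depth, clipping alone achieves the same exponent as KL-OLOP. The shape of the divergence improves the exponent only when the episodes are made longer.

Next, let $\mathcal I_h=\{b\in A^h:V-V(b)\le2\tau_h\}$, with $\mathcal I_0=\{\emptyset\}$. For $C,\kappa\ge1$, let $\mathcal C(C,\kappa)$ be the class of MDPs with $|\mathcal I_h|\le C\kappa^h$ for all $h$. Put $\alpha=1/2$ if $\gamma^2\kappa\le1$, and $\alpha=\log(1/\gamma)/\log\kappa$ otherwise. The rate of [2,13] is $\widetilde O(n^{-\alpha})$.

**Theorem 3 (Exploration threshold).** *For $\theta\ge1/2$ and $f=\zeta\log M$ with $\zeta>0$, KL-OLOP satisfies*

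$$\sup_{\mathcal C(C,\kappa)}\mathbb E\,r_n=\widetilde O\big(n^{-\min\{\zeta,\alpha\}}\big).$$

*If $C$ exceeds a constant depending only on $K$ and $\gamma$, this supremum is also $\Omega(n^{-\zeta}/\log n)$.*

The known rate is thus preserved exactly when $\zeta\ge\alpha$. The value $\zeta=1/2$ always suffices, so the theorem covers KL-OLOP(1). It also shows that doubling the depth leaves this rate unchanged.

Finally, define $N_a(\nu)$ as in Definition 1, with arbitrary laws on $[0,1]$ in place of Bernoulli laws, both for the instance $\nu$ and for its alternatives. Randomly rounding the samples shows that $N_a(\nu)\le N_a$. Let *empirical KL-OLOP* use the empirical KL-UCB index of [3],

$$U_b^\mu=\max\{\operatorname{mean}(\lambda):\lambda\text{ a law on }[0,1],\ T_b\,\mathrm{KL}(\hat\nu_b,\lambda)\le f\},$$

where $\hat\nu_b$ is the empirical law and $U_b^\mu=1$ if $T_b=0$.

**Theorem 4 (General reward laws).** *Theorem 1 holds for empirical KL-OLOP, with $N_a(\nu)$ in place of $N_a$ and $5LM^2e^{-f}$ in place of $\delta$.*

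**Remark 1 (Stopping rules).** KL-OLOP avoids $a$ within this budget but does not certify that it has done so. When $\gamma K>1$ this is unavoidable. Every planner that stops with a correct answer with probability $0.9$ on all instances needs $N^{1/\beta-o(1)}$ samples on some instances whose elimination costs are all at most $N$. The proof is in Appendix C.

## 4 Proof of Theorem 1

The idea is that whenever KL-OLOP plays $a$, its indices describe an instance in which $a$ is almost optimal. Every test must distinguish that instance from $\mu$. Hence the episode visits nodes that the best test needs and that the planner has not yet sampled enough.

Let $H(P,Q)=1-\int\sqrt{dP\,dQ}\in[0,1]$ be the squared Hellinger distance, and call $1-H$ the *affinity*. We identify a Bernoulli law with its mean. We use Pinsker's inequality $d(p,q)\ge2(p-q)^2$ and the standard bounds

$$\tfrac12\mathrm{TV}^2\le H\le\min\{\mathrm{TV},\tfrac12\mathrm{KL}\},\qquad H(P,Q)\le2H(P,R)+2H(R,Q).\tag{1}$$

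The first lemma is a Hellinger version of the usual change-of-measure constraint [4,11]. It is a simple form of the subadditivity of Hellinger distance (see [9]). Unlike KL, the distance $H$ stays bounded when a mean is moved to $1$.

**Lemma 1 (Change of measure).** *Let a test rule out $a$, and let $\bar n_b$ be its expected number of samples of $b$ under $\mu$. If $a$ is the unique optimal action under $\lambda$, then*

$$\sum_b\bar n_bH(\mu_b,\lambda_b)\ge3/80.$$

*Proof.* Charge $H(\mu_b,\lambda_b)$ for each query of $b$. Consider a deterministic procedure that makes at most $k$ queries, with total charge at most $z\le1$ on every run. Its transcripts under $\mu$ and $\lambda$ have affinity at least $1-z$. Indeed, if the first query has charge $y\le z$, induction on $k$ bounds the affinity below by $(1-y)(1-z+y)\ge1-z$.

Modify the test so that it rejects just before its total charge would exceed $1/8$. Fix its random seed and truncate it after $k$ queries. By (1), the two transcript laws are within total variation $1/2$. Average over the seed and let $k\to\infty$. The modified test then accepts $\mu$ with probability at most $0.1+0.5$.

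So the total charge of the original test exceeds $1/8$ with probability at least $0.3$ under $\mu$, and its expectation is at least $3/80$. ∎

**Definition 3 (Certificate).** A *certificate of size $W$ and margin $\sigma\ge0$* against $a$ is a family of weights $w_b\ge0$ on the nodes of depth at most $L$, with sum at most $W$, such that for all $c\in aA^{L-1}$ and $q\in[0,1]^L$,

$$\sum_{t=1}^L\gamma^tq_t+\tau_L\ge V-\sigma\quad\Longrightarrow\quad\sum_{t=1}^Lw_{c_{1:t}}H(\mu_{c_{1:t}},q_t)\ge1.\tag{2}$$

A test with $N_a$ samples cannot detect perturbations much smaller than $1/N_a$. This gives it a margin, which fixes the depth that a planner must reach.

**Lemma 2 (From a test to a certificate).** *Let $W=110N_a$. If $\gamma^{-L}\ge2W/(1-\gamma)$, there is a certificate of size $W$ and margin $\sigma=\gamma/(2W)$.*

*Proof.* Lemma 1 gives $N_a\ge3/80$, so $W\ge4$. Choose a test with $108\sum_b\bar n_b\le W$. Put $w_b=108\bar n_b$ and $\eta=1/W$.

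Suppose that $c$ and $q$ satisfy the premise of (2), and let $Q=\sum_t\gamma^tq_t$. Since $\tau_L\le\sigma$, we have $Q\ge V-\gamma\eta$. Define $\lambda$ by

- $\lambda_a=q_1+\eta(1-q_1)$, and $\lambda_{c_{1:t}}=q_t$ for $2\le t\le L$;
- $\lambda_b=(1-\eta)\mu_b$ if $b$ does not start with $a$;
- $\lambda_b=\mu_b$ at all other nodes.

Under $\lambda$, each action other than $a$ has value at most $(1-\eta)V$. Since $\gamma q_1\le Q$, the value of $a$ is at least

$$Q+\gamma\eta(1-q_1)\ge(1-\eta)Q+\gamma\eta\ge(1-\eta)V+\gamma\eta^2.$$

So $a$ is the unique optimal action. Lemma 1 and (1) give

$$4\le\sum_bw_bH(\mu_b,\lambda_b)\le2\sum_{t=1}^Lw_{c_{1:t}}H(\mu_{c_{1:t}},q_t)+2\eta W.$$

As $\eta W=1$, this proves (2). The weights at depths greater than $L$ can now be discarded. ∎

Each sequence is chosen before its episode starts, so the successive rewards at a fixed node are i.i.d. We extend them to an infinite i.i.d. sequence, write $\hat\mu_{b,j}$ for the mean of the first $j$, and set

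$$G_b=\max_{1\le j\le M}j\,d(\hat\mu_{b,j},\mu_b).$$

For i.i.d. variables in $[0,1]$ and $y>1$, the deviation inequality of [6, Theorem 10] and [3], in the form also used in [13], states that

$$\mathbb P\big(\exists j\le M:\ \hat\mu_{b,j}<\mu_b,\ j\,d(\hat\mu_{b,j},\mu_b)>y\big)\le e\lceil y\log M\rceil e^{-y}.$$

Applying it to one minus the rewards as well gives

$$\mathbb P(G_b>y)\le11y\log(M)\,e^{-y}.\tag{3}$$

We never use independence between different nodes.

**Lemma 3 (Optimism).** *For each planner of Table 1, with probability at least $1-\delta/3$, every played sequence $c$ satisfies $U_{c_{1:s}}\ge V$ for all $1\le s\le L$ at the time it is selected.*

*Proof.* Let $c^*$ be an optimal infinite sequence. By (3), with the stated probability, $G_b\le f$ at its first $L$ nodes. At these nodes $U_b^\mu\ge\mu_b$ at all times, by Pinsker's inequality in the two Hoeffding cases. Hence $B_c\ge B_{c^*_{1:L}}\ge V$. ∎

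**Lemma 4 (Counting episodes).** *Let $v_b\ge0$. Suppose that every played sequence $c$ starting with $a$ satisfies*

$$\sum_{t=1}^L\frac{v_{c_{1:t}}}{T_{c_{1:t}}+1}\ge1,$$

*with the counts taken before the episode. Then $T_a(M)\le4\log(4L)\sum_bv_b$.*

*Proof.* If $y_t\ge0$ and $\sum_ty_t\ge1$, then $\sum_ty_t/(1+y_t)\ge1/2$. Sum this over the episodes that start with $a$. With $b$ ranging over the nodes that start with $a$ and have $v_b>0$,

$$\frac{T_a(M)}2\le\sum_b\sum_{j=1}^{T_b(M)}\frac{v_b}{v_b+j}\le\sum_bv_b\log\Big(1+\frac{T_b(M)}{v_b}\Big).$$

We have $\log(1+y)\le\log(4L)+y/(4L)$ and $\sum_bT_b(M)\le LT_a(M)$. The right-hand side is therefore at most $\log(4L)\sum_bv_b+T_a(M)/4$. ∎

**Lemma 5 (From a certificate to a visit count).** *If there is a certificate of size $W$ against $a$, then KL-OLOP satisfies $T_a(M)\le24fW\log(4L)$ with probability at least $1-\delta$.*

*Proof.* If $T_b\ge1$, then (1) gives

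$$H(\mu_b,U_b^\mu)\le d(\hat\mu_b,\mu_b)+d(\hat\mu_b,U_b^\mu)\le(G_b+f)/T_b.$$

Since $H\le1$, it follows that $H(\mu_b,U_b^\mu)\le2(f+G_b)/(T_b+1)$ for all $T_b\ge0$.

On the event of Lemma 3, apply (2) with $q_t=U^\mu_{c_{1:t}}$ to each played $c$ that starts with $a$. This verifies the hypothesis of Lemma 4 with $v_b=2w_b(f+G_b)$.

Integrating (3) gives $\mathbb E(G_b-f)_+\le22f\log(M)e^{-f}$. By Markov's inequality, $\sum_bw_b(G_b-f)_+\le fW$ except with probability at most $22\log(M)e^{-f}\le2\delta/3$. In that case $\sum_bv_b\le6fW$. ∎

Lemmas 2 and 5 together prove Theorem 1.

## 5 Proof of Theorem 2

### 5.1 Upper bounds

Let $\rho>\max\{1/\theta,\rho_0\}$ and $N_a^\rho\le n$. We have $\gamma^{-L}\ge M^\theta=n^{\theta-o(1)}$. So for large $n$, Lemma 2 provides a certificate of size $W=110N_a$ and margin $\sigma=\gamma/(2W)$.

It suffices to show that $T_a(M)=\widetilde O(W^{\rho_0})$ with probability tending to one uniformly, since this is eventually less than $M/K$. For KL-OLOP this is Lemma 5.

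For the other two planners, let $\mathcal S$ be the set of nonempty prefixes of the nodes with $w_b\ge1/(2L)$. Then $|\mathcal S|\le2L^2W\le M$ for large $n$. By (3) and Lemma 3, with probability tending to one, optimism holds and $G_b\le3\log M$ on $\mathcal S$. We work on this event. With $F=f+3\log M$, Pinsker's inequality gives

$$|U_b^\mu-\mu_b|\le\sqrt{F/T_b}\qquad(b\in\mathcal S,\ T_b\ge1).\tag{4}$$

We charge each episode to one node, as in the "target trick" of [15]. If every episode starting with $a$ visits some $b\in\mathcal S$ whose current count is at most $t_b$, then

$$T_a(M)\le\sum_{b\in\mathcal S}(1+t_b).\tag{5}$$

**Lemma 6 (Clipped OLOP).** *On this event, $T_a(M)=\widetilde O(W^2)$.*

*Proof.* By (2), each played sequence starting with $a$ contains a node with $w_bH(\mu_b,U_b^\mu)\ge1/L$. This node lies in $\mathcal S$ because $H\le1$. By (1) and (4), its count is at most $FL^2w_b^2$. Then (5) gives $T_a(M)\le|\mathcal S|+FL^2W^2$. ∎

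**Lemma 7 (OLOP).** *On this event, $T_a(M)=\widetilde O(W^{2+(1-2\beta)_+})$.*

*Proof.* Let $c$ be a played sequence starting with $a$, and let $s\ge0$ be the number of its prefixes that lie in $\mathcal S$. Set $q_t=\mu_{c_{1:t}}$ for $t\le s$ and $q_t=1$ for $t>s$. The sum in the conclusion of (2) is at most $1/2$, so the premise fails:

$$\sum_{t\le s}\gamma^t\mu_{c_{1:t}}+\tau_s<V-\sigma.$$

This forces $s\ge1$, because $V\le\tau_0$. Since $U_{c_{1:s}}\ge V$, some $b\in\mathcal S$ on $c$ has $\gamma^{|b|}(U_b^\mu-\mu_b)>\sigma/L$. By (4), its count is at most $FL^2\sigma^{-2}\gamma^{2|b|}$.

Using $\gamma^{2t}=K^{-2\beta t}$, we have

$$\sum_{b\in\mathcal S}\gamma^{2|b|}\le\sum_{t=1}^LK^{-2\beta t}\min\{K^t,|\mathcal S|\}\le L|\mathcal S|^{(1-2\beta)_+}.$$

So (5) gives $T_a(M)\le|\mathcal S|+FL^3\sigma^{-2}|\mathcal S|^{(1-2\beta)_+}$. ∎

### 5.2 Lower bounds

A single family of instances serves for all three planners. When $\beta<1/2$, the suboptimal action has gap $1/x$ and splits into about $x$ branches, at a depth where the discount weight is about $x^{-\beta}$. A test dismisses each branch with a logarithmic number of samples. OLOP must visit each branch about $x^{2-2\beta}$ times before the discounted excess of its index over $1$ falls below the gap.

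Let $k$ be large and $x=\gamma^{-k}$. Set $h=\lfloor\beta k\rfloor$ if $\beta<1/2$, and $h=3$ otherwise. Then $3\le h<k$ and $K^h\le x$. Fix two actions $a\ne a^*$. Call a node of depth two *live* if it is a child of $a$ or equals $b^*=a^*a^*$. The rewards are deterministic:

- All rewards at depth one are $1$, and all rewards at depth two are $0$.
- Below a non-live node of depth two, all rewards are $0$.
- Below $b^*$, all rewards are $1$.
- Below $a$, a node of depth $t\ge3$ has reward $0$ if $t=k$, or if $h<t<k$ and its last action is not $a$. Otherwise it has reward $1$.

Thus $V=V(a^*)=\tau_0-\gamma^2$ and $V(a)=V-1/x$.

**Lemma 8 (A cheap test).** *On this instance, $N_a=O(x\log x)$.*

*Proof.* Let $Z$ be the set of nodes below $a$ that carry the first zero reward after depth two on their path. Every infinite sequence starting with $a$ meets $Z$ by depth $k$, and $|Z|\le kK^h$.

Let $\eta=(1-\gamma)/(8x)$, and let $k'$ be the least integer with $\gamma^{k'}\le\eta$. The test takes four samples of each node of $Z$. It takes $\lceil3/\eta\rceil$ samples of each child of $a$ and of each of the first $k'$ nodes of $a^*a^*\cdots$. It accepts if every sample equals the reward specified above. This uses $O(x\log x)$ samples and always accepts $\mu$.

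Suppose that it accepts $\lambda$ with probability greater than $0.1$. Since $2^{-4}$ and $e^{-3}$ are less than $0.1$, we have $\lambda_b\le1/2$ on $Z$, and $|\lambda_b-\mu_b|\le\eta$ at the other sampled nodes. The values under $\lambda$ then satisfy

$$V_\lambda(a)\le V+\gamma^2\eta-\frac1{2x}\le V-\frac3{8x},\qquad V_\lambda(a^*)\ge V-\eta\tau_0-\tau_{k'}\ge V-\frac1{4x}.$$

So $a$ is not optimal under $\lambda$. ∎

**Lemma 9 (A wrong recommendation).** *Fix $0<\omega<\max\{1/\theta,\rho_0\}$ and let $M=\lfloor x^\omega\rfloor$. For large $k$, the planner returns $a$, however ties are broken.*

*Proof.* Let $u_0(j)$ and $u_1(j)$ be the indices after $j$ visits to a node with reward $0$ and $1$ respectively. They are

- $u_0(j)=\sqrt{f/(2j)}$ and $u_1=1+u_0$ for OLOP;
- $u_0(j)=\min\{1,\sqrt{f/(2j)}\}$ and $u_1=1$ for clipped OLOP;
- $u_0(j)=1-e^{-f/j}$ and $u_1=1$ for KL-OLOP.

These functions are non-increasing in the real variable $j$, and $0\le u_i(j)-i\le\sqrt{f/(2j)}$. In particular, the conclusion of Lemma 3 holds surely.

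*Few episodes miss the live nodes.* If $c$ is played and $c_{1:2}$ is not live, then

$$V\le U_{c_{1:3}}\le V-\gamma^3+3\sqrt{f/(2T_{c_{1:3}})}.$$

So there are at most $D=K^3(1+9f/(2\gamma^6))=O(\log M)$ such episodes.

*The last visit to $b^*$.* Suppose that $a$ is not returned. Then $T_a(M)\le M/2$, and hence $T_{b^*}(M)\ge M/2-D$. Consider the moment just before the last episode through $b^*$. At that moment $T_{a^*}\ge T_{b^*}\ge M':=M/2-D-1$. The selected sequence therefore has B-value at most

$$P=\gamma u_1(M')+\gamma^2u_0(M')+\tau_2.$$

*A better sequence.* At the same moment, start from $a$, follow a least visited child down to depth $h$, and then repeat the action $a$. Let $c$ be the first $L$ actions of this sequence. We have $T_a\le M/2$ and $T_{c_{1:2}}\le M/4$. Put

$$Q=\gamma u_1(M/2)+\gamma^2u_0(M/4)+\tau_2.$$

For large $M$ we have $u_0(M/4)\le1$. After depth two, the only zero reward on $c$ is at depth $k$. Hence

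$$U_{c_{1:s}}\ge Q\quad(s<k),\qquad U_{c_{1:s}}\ge Q+\gamma^h(U^\mu_{c_{1:h}}-1)-1/x\quad(s\ge k).\tag{6}$$

Since $M'\sim M/2$, we have $Q-P\sim\gamma^2(\sqrt2-1)\sqrt{f/M}$ for the two Hoeffding indices, and $Q-P\sim2\gamma^2f/M$ for KL-OLOP. At least one of the following three cases applies.

1. $\omega<1/\theta$. Then $L\le\theta\omega k+1<k$, so $B_c\ge Q>P$.
2. $\omega<1$ for KL-OLOP, or $\omega<2$ for a Hoeffding index. Then $Q-P>1/x$, so (6) gives $B_c\ge Q-1/x>P$.
3. The planner is OLOP, $\beta<1/2$ and $\omega<3-2\beta$. We may assume $L\ge k$. Since $T_{c_{1:h}}\le MK^{1-h}$,
$$\gamma^h(U^\mu_{c_{1:h}}-1)\ge\gamma^h\sqrt{\frac{fK^{h-1}}{2M}}=\Omega\big(x^{(1-2\beta-\omega)/2}\big).$$
This exceeds $1/x$ for large $k$, so (6) gives $B_c\ge Q>P$.

In each case the selected sequence did not maximise the B-value, which is a contradiction. ∎

Given $0<\rho<\max\{1/\theta,\rho_0\}$, choose $\omega$ strictly between the two and set $n=ML$. For large $k$, Lemma 8 gives $N_a^\rho\le n$, and Lemma 9 gives $a(n)=a$. This completes the proof of Theorem 2.

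## 6 Conclusion

Comparing a planner with the cost of ruling out an action separates algorithms that the branching-factor bounds treat alike. There are three sources of loss, and the largest one determines the exponent. A short look-ahead gives $1/\theta$, a Hoeffding bonus gives $2$, and letting that bonus exceed the reward range gives $3-2\beta$. KL-OLOP removes the last two. Doubling its depth removes the first, at the price of about half its episodes.

# Supplementary Material

## A Proof of Theorem 3

**Lemma 10 (An explicit certificate).** *In an MDP of $\mathcal C(C,\kappa)$, let $\Delta=V-V(a)>2\tau_L$. There is a certificate against $a$ of size $O(L^2\Delta^{-1/\alpha})$ and margin $0$.*

*Proof.* Let $\ell\le L$ be the least positive integer with $\Delta>2\tau_\ell$. Then $\gamma^\ell\ge(1-\gamma)\Delta/2$. Set $w_b=8\ell\gamma^{2|b|}/\Delta^2$ if $|b|\le\ell$ and the parent of $b$ lies in $\mathcal I_{|b|-1}$. Set $w_b=0$ otherwise. Since $\max\{1,\gamma^2\kappa\}=\gamma^{2-1/\alpha}$,

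$$\sum_bw_b\le\frac{8KC\ell}{\Delta^2}\sum_{t=1}^\ell(\gamma^2\kappa)^t=O(L^2\Delta^{-1/\alpha}).$$

Let $c$ and $q$ satisfy the premise of (2) with $\sigma=0$. We have $c_{1:\ell}\notin\mathcal I_\ell$, so there is a first $s\le\ell$ with $c_{1:s}\notin\mathcal I_s$. Its gap $\Delta'=V-V(c_{1:s})$ is at least $\max\{\Delta,2\tau_s\}$.

The premise implies $\sum_{t\le s}\gamma^tq_t\ge V-\tau_s$, while $\sum_{t\le s}\gamma^t\mu_{c_{1:t}}\le V-\Delta'$. The two sums differ by at least $\Delta/2$. By Cauchy-Schwarz and (1),

$$\frac{\Delta^2}4\le\ell\sum_{t\le s}\gamma^{2t}(q_t-\mu_{c_{1:t}})^2\le2\ell\sum_{t\le s}\gamma^{2t}H(\mu_{c_{1:t}},q_t).$$

This is the conclusion of (2). ∎

*Upper bound.* We have $\tau_L=O(M^{-1/2})$ and $\alpha\le1/2$. By Lemmas 5 and 10, there is an $\varepsilon=\widetilde O(M^{-\alpha})$ such that each action with gap greater than $\varepsilon$ is played fewer than $M/K$ times with probability at least $1-\delta$. So

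$$\mathbb E\,r_n\le\varepsilon+K\tau_0\delta=\widetilde O(M^{-\alpha}+M^{-\zeta}).$$

*Lower bound.* We use the familiar bandit argument in which the best arm starts with a run of zeros. At depth one, let $a$ pay $1/2$ deterministically, let $a^*$ pay Bernoulli$(1/2+1/f)$, and let the other actions pay $0$. At greater depths, the reward is $1$ if the last action is $a$, and $0$ otherwise.

An action other than $a$ at depth $t\ge2$ loses $\gamma^t$. A sequence in $\mathcal I_h$ can therefore differ from $aa\cdots a$ only in its first position and its last $O(1)$ positions. So $|\mathcal I_h|$ is bounded by a constant depending only on $K$ and $\gamma$.

Let $j=\lfloor f/\log2\rfloor+1$. The first $j$ rewards of $a^*$ are all zero with probability $(1/2-1/f)^j=\Omega(e^{-f})$. On this event, its index after $j$ visits is $1-e^{-f/j}<1/2$. Every sequence starting with $a^*$ then has B-value less than $\gamma/2+\tau_1\le B_{aa\cdots a}$, so $a^*$ is never played again.

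For large $M$ we have $j<M/K$, so the regret on this event is at least $\gamma/f$. Hence $\mathbb E\,r_n=\Omega(M^{-\zeta}/\log M)$. ∎

## B Proof of Theorem 4

For $q\in[0,1]$, define the non-decreasing function

$$H_b(q)=\inf\{H(\nu_b,\lambda):\operatorname{mean}(\lambda)\ge q\}.$$

Lemma 1 holds for general laws with the same proof. In Lemma 2, replace each $q_t$ by an arbitrary law of mean at least $q_t$. Carry out the two perturbations by mixing in a point mass of weight $\eta$, at $1$ and at $0$ respectively. Taking the infimum over these laws gives (2), with $H_{c_{1:t}}(q_t)$ in its conclusion and $W=110N_a(\nu)$.

It remains to control the index. The next lemma specialises the testing of convex sets in Hellinger distance [12] to the dual functions of Honda and Takemura [7].

**Lemma 11 (Size of the index).** *Let $U_{b,j}$ be the empirical index after $j$ samples. For $y>0$,*

$$\mathbb P\big(jH_b(U_{b,j})>y\big)\le e^{f-2y}.$$

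*Proof.* The function $H_b$ is non-decreasing and vanishes on $[0,\mu_b]$. It therefore suffices to prove, for $q>\mu_b$, that

$$\mathbb P(U_{b,j}\ge q)\le e^f(1-H_b(q))^{2j}.\tag{7}$$

For $q=1$, the event requires all samples to equal $1$. This has probability $\nu_b(\{1\})^j=(1-H_b(1))^{2j}$.

For $\mu_b<q<1$ and $s\in[0,1]$, put

$$\phi_s(z)=1+s\,\frac{q-z}{1-q},\qquad g(s)=\mathbb E_{\nu_b}[1/\phi_s].$$

The function $g$ is convex and continuous with values in $(0,\infty]$, and $g'(0)<0$. Let $s^*\in(0,1]$ be a minimiser, and write $\phi=\phi_{s^*}$ and $g^*=g(s^*)$.

For $0<s<1$ we have $sg'(s)=\mathbb E_{\nu_b}[\phi_s^{-2}]-g(s)$. If $s^*<1$, this gives $\mathbb E_{\nu_b}[\phi^{-2}]=g^*$. If $s^*=1$, then $g'\le0$ on $(0,1)$, and Fatou's lemma gives $\mathbb E_{\nu_b}[\phi^{-2}]\le g^*$. In this second case we also have $\phi(1)=0$ and $\nu_b(\{1\})=0$.

Let $\lambda$ have density $1/(g^*\phi^2)$ with respect to $\nu_b$, with any missing mass placed at $1$. Then $\mathbb E_\lambda\phi=1$, so $\lambda$ has mean $q$. Its affinity with $\nu_b$ is $\sqrt{g^*}$. Hence $g^*\le(1-H_b(q))^2$.

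Every law $\lambda'$ of mean at least $q$ has $\mathbb E_{\lambda'}\phi\le1$. The variational formula for KL then gives $\mathrm{KL}(\hat\nu_b,\lambda')\ge\mathbb E_{\hat\nu_b}\log\phi$. So $U_{b,j}\ge q$ implies $\prod_{i\le j}\phi(Y_i)^{-1}\ge e^{-f}$, where the $Y_i$ are the samples at $b$. Markov's inequality yields (7). ∎

Let $G'_b=\max_{j\le M}jH_b(U_{b,j})$. Lemma 11 and a union bound give $\mathbb E(G'_b-f)_+\le Me^{-f}/2$. Put $v_b=2w_b\max\{f,G'_b\}$. By Markov's inequality, $\sum_bv_b\le4fW$ except with probability at most $Me^{-f}/2$. Moreover, $w_bH_b(U_b^\mu)\le v_b/(T_b+1)$ at all times.

Proposition 1 of [3] states that $\mathbb P(U_{b,j}\le\mu_b)\le e(j+2)e^{-f}$ for every law on $[0,1]$ with mean in $(0,1)$. If the mean is $0$ or $1$, then $U_{b,j}\ge\mu_b$ almost surely. A union bound over $j\le M$ and over the first $L$ nodes of an optimal sequence gives the conclusion of Lemma 3, except with probability at most $eLM(M+2)e^{-f}$.

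For $M\ge3$, the two failure probabilities sum to at most $5LM^2e^{-f}$. Outside these events, (2) and Lemma 4 give

$$T_a(M)\le16fW\log(4L)\le2640\,f\,N_a(\nu)\log(4L).\qquad∎$$

## C Proof of Remark 1

Take the instance of Section 5.2 with $h=3$. Set to zero the rewards of the $R=K^{k-3}$ descendants of $b^*$ at depth $k-1$, and call the result $\mu^0$. For large $k$, its unique optimal action is $a$.

For each of these descendants $z$, let $\mu^z$ be obtained from $\mu^0$ by restoring the reward $1$ at $z$. Its unique optimal action is $a^*$. The test of Lemma 8, with its optimal path routed through $z$, gives $N_a=O(x\log x)$. The other actions have gaps bounded below by a constant, so uniform sampling to a fixed depth rules them out at constant cost.

Suppose that a planner is correct with probability $0.9$ on all instances and has expected cost at most $R/100$ on every $\mu^z$. On each $\mu^z$, it then returns $a^*$ within $R/10$ queries with probability at least $0.8$.

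Under $\mu^0$, some $z$ appears among the first $R/10$ queries with probability at most $0.1$. With the same random seed, the runs on $\mu^0$ and $\mu^z$ agree until $z$ is queried. So the planner returns $a^*$ on $\mu^0$ with probability at least $0.7$, which is a contradiction.

Its expected cost on some $\mu^z$ therefore exceeds $R/100=\Omega(x^{1/\beta})$. ∎
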